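\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\ML}{{\rm ML}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}

\title{Entropy thresholds for hash tables with two choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We sharpen a result of Chung, Mitzenmacher and Vadhan on hash tables that
store each key in the shorter of two chains. They showed that universal hash
functions give a longest chain of length $\log\log n+O(1)$ if each of the $n$
keys has about $3\log n$ bits of entropy. For independent keys we determine
how much entropy is needed, and we find two thresholds. Above
$\frac32\log n$ bits, any two independent universal hash functions achieve
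the bound $\log\log n+O(1)$; below, the longest chain can be twice as long.
Above $\frac43\log n$ bits of min-entropy it still has length
$O(\log\log n)$; below, it can have length $\Omega(\log n/\log\log n)$, as
with a single random choice. For $d$ choices we lower the sufficient entropy
from $(d+1)\log n$ to $(\frac32+\epsilon)\log n$.
\end{abstract}

\section{Introduction}

Hash tables with chaining are a basic tool for storing and retrieving data.
We use the probabilistic model of Hong, Birget and Man \cite{HBM}. A finite
{\it key space} $U$ carries an arbitrary probability measure $q$, and keys
$x_1,\ldots,x_m$ are drawn independently from $q$. We write $\|\cdot\|$ for
the euclidean norm of a vector and the operator norm of a matrix, and $\log$
for $\log_2$. The {\it R\'enyi entropy} of a key is $\log(1/\|q\|^2)$, and its
{\it min-entropy} is $\log(1/\max_x q(x))$. Both equal $\log|U|$ when $q$ is
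uniform.

Let $T$ be a set of $n$ {\it slots}. A random function $h:U\to T$ is
{\it universal} \cite{CW} if ${\sf P}\{h(x)=h(y)\}\le 1/n$ whenever $x\ne y$.
It is {\it pairwise independent} if $(h(x),h(y))$ is uniform on $T\times T$
whenever $x\neq y$. Expanding the square gives the following standard fact.

\begin{pro}\label{second}
If $h$ is universal and $a(x)\ge0$ for all $x\in U$, then
\[
{\sf E}\sum_{u\in T}\Big(\sum_{h(x)=u}a(x)\Big)^2\ \le\
\frac1n\Big(\sum_x a(x)\Big)^2+\sum_x a(x)^2 .
\]
\end{pro}

In particular, if $p$ is the distribution that $q$ and $h$ induce on the
slots, then the {\it collision probability} $\|p\|^2$ has expectation at most
$1/n+\|q\|^2$. In \cite{HBM} the average search time of a user who visits the
slots with frequencies $\nu$ is bounded by about $m\|\nu\|\,\|p\|$. This is a
good bound when the searches are spread out, but it is at least $m/\sqrt n$
for a user who always asks for the same key.

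The usual way to serve all users well is to give each key several choices
\cite{ABKU}, \cite{Vo}. The table is then made of $d\ge2$ disjoint subtables
$T_1,\ldots,T_d$, each with $n$ slots. Throughout the paper, the hash
functions $h_j:U\to T_j$ are universal, independent of each other, and
independent of the keys. We call $h_1(x),\ldots,h_d(x)$ the {\it slots of $x$}.
A new key is appended to a shortest chain among those of its slots, and a key
that is already present is not inserted again. Ties are broken by an arbitrary
rule unless we say otherwise. The search time of a key is the total length of
its $d$ chains.

\bigskip

\noindent {\bf Notation} ``$\ML$'': \ We let $\ML$ denote the {\it maximum
load}, that is, the length of the longest chain after $x_1,\ldots,x_m$ have
been processed.

\begin{pro}
The largest average search time, over all access patterns on the keys, lies
between $\ML$ and $d\cdot\ML$.
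\end{pro}
Indeed, a user may ask only for a key in the longest chain. With fully random
hash functions and $m=O(n)$, the maximum load is at most $\log_d\log n+O(1)$,
whereas a single fully random function gives order $\log n/\log\log n$ for
$m=n$. Fully random functions are too large to store. So one wants to know how
much entropy the keys must have for universal functions to do as well.

We obtain two kinds of results. (1) We give upper bounds on $\ML$ that hold for
all universal functions. (2) We construct universal functions showing that,
for two choices, the entropy assumed in these bounds is optimal.

We assume $m\le Ln$, where $L\ge1$ is a constant. ``With high probability''
means with probability $1-o(1)$ as $n\to\infty$, over the keys and the hash
functions. The $o(1)$ terms and all implied constants depend only on $d$, $L$
and $\epsilon$.

\bigskip

\noindent {\bf Upper bounds on the maximum load}

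\medskip

\noindent Mitzenmacher and Vadhan \cite{MV} proposed the entropy of the data
as an explanation for the practical success of simple hash functions. For $d$
choices they needed $(d+2)\log n$ bits per key. Chung and Vadhan \cite{CV}
reduced this to $(d+1)\log n$. In our setting the result reads as follows.

\begin{thm}\label{CMVthm} {\rm (Chung, Mitzenmacher and Vadhan \cite{CMV}).} \
For all $d\ge2$ and $\gamma>0$ there is a constant $C$ such that if $m=n$ and
$\|q\|^2\le n^{-(d+1)}/C$, then
\[ {\sf P}\{\ML\le\log_d\log n+C\}\ \ge\ 1-\gamma-o(1). \]
\end{thm}
We prove that much less entropy is enough, and that the amount does not grow
with $d$.

\begin{thm}\label{up32}
For all $d\ge2$ and $\epsilon>0$, if \ $\|q\|^2\le n^{-3/2-\epsilon}$ \ then
with high probability
\[ \ML\ \le\ \log_d\log n+O(1). \]
\end{thm}

\begin{thm}\label{up43}
For all $d\ge2$ and $\epsilon>0$, if \ $\max_x q(x)\le n^{-4/3-\epsilon}$ \
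then with high probability
\[ \ML\ =\ O(\log\log n). \]
\end{thm}

Theorem \ref{CMVthm} is more general in two respects. It also holds for block
sources, where each key is only assumed to have high entropy given the earlier
keys. And it only requires $(h_1,\ldots,h_d)$ to be universal as a map into
$T_1\times\cdots\times T_d$. Its proof compares the whole sequence of hash
values with a uniform sequence, and the lower bounds in \cite{CV} concern that
comparison. They do not bound the maximum load from below.

The other closely related work is that of Kenthapadi and Panigrahy \cite{KP}.
They let the two choices be a random edge of a fixed graph, and obtain
$\log\log n+O(1)$ when the graph is almost regular of degree $n^{\epsilon}$.
Universality controls only second moments. Our proofs therefore have to allow
slots that attract polynomially many keys, and pairs of slots that are shared
by many keys. For arbitrary sets of keys, doubly logarithmic bounds are known
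for particular hash functions, such as simple tabulation \cite{PT},
\cite{AKT} and the functions of Chen \cite{Ch}.

\bigskip

\noindent {\bf Optimality of the two exponents}

\medskip

\noindent In the next two theorems $d=2$, $m=n$, and $q$ is uniform on $U$.

\begin{thm}\label{low43}
Let $0<\epsilon<\frac13$ and let $n$ be a power of $8$. There are a key space
with $|U|\ge n^{4/3-\epsilon}$ and pairwise independent functions $h_1$, $h_2$
such that, for every tie-breaking rule, with high probability
\[ \ML\ \ge\ \frac{\epsilon}{4}\cdot\frac{\log n}{\log\log n}. \]
\end{thm}

\begin{thm}\label{low32}
Let $\epsilon>0$, and let ties be broken by fair coins. For infinitely many $n$
there are a key space with $|U|\ge n^{3/2-\epsilon}$ and universal functions
$h_1$, $h_2$ such that with high probability
\[ \ML\ \ge\ 2\log\log n-O(\log\log\log n). \]
\end{thm}

\noindent Putting the four theorems together we obtain:

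\begin{cor}
Insert $n$ independent keys of min-entropy at least $\alpha\log n$, with two
choices and fair coins for ties.
\begin{itemize}
\item If $\alpha>\frac32$, all universal functions give
$\ML\le\log\log n+O(1)$.
\item If $\frac43<\alpha<\frac32$, all universal functions give
$\ML=O(\log\log n)$, but $\ML\ge(2-o(1))\log\log n$ is possible.
\item If $\alpha<\frac43$, then $\ML=\Omega(\log n/\log\log n)$ is possible.
\end{itemize}
Each bound holds with high probability, the lower bounds for infinitely
many $n$.
\end{cor}

The functions in the lower bounds are built for the purpose, and $h_1$ and
$h_2$ have different distributions. If both are drawn from the equal mixture of
these distributions, the conclusions hold with probability at least
$\frac12-o(1)$.

Both constructions compress a family of lines into a surface, in the spirit of
Bourgain's examples for curved Kakeya sets \cite{Bo}. Kakeya sets have been
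used to study a single linear hash function in \cite{DD} and \cite{BCKKW}.
Dietzfelbinger and Schellbach \cite{DS} found earlier that universal functions
can fail on random keys in cuckoo hashing.

\bigskip

\noindent {\bf Example 1}

\smallskip

Take $n=2^{24}$, and keep only the leading terms of the entropy bounds. Theorem
\ref{CMVthm} asks for 72 bits per key with two choices, and for 120 bits with
four. Theorem \ref{up32} asks for 36 bits in both cases, and Theorem
\ref{up43} for 32. These figures only illustrate the exponents; our additive
constants are large when $\epsilon$ is small.

\bigskip

\noindent {\bf Example 2}

\smallskip

Our upper bounds use the randomness of the keys only through inequality
(\ref{spread}) below. So the keys need not be identically distributed, and an
adversary who sees the hash functions may choose the order of insertion. For
instance, fix any $n$ distinct identifiers, and let each key consist of one of
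them followed by $b$ independent random bits. Then (\ref{spread}) holds with
$w(x)=2^{-b}$. Hence $b\ge(\frac12+\epsilon)\log n$ gives the conclusion of
Theorem \ref{up32}, and $b\ge(\frac13+\epsilon)\log n$ gives that of Theorem
\ref{up43}.

\section{Proofs}

\subsection{Clusters of light slots}

This subsection prepares the proofs of both upper bounds. We use the witness
counting method, in a form close to that of \cite{KP}. We may assume that
$\epsilon\le1$ and that $n$ is large.

The {\it weight} of a key is $w(x)=mq(x)$, and the weight of a set of keys is
the sum of their weights. Thus $U$ has weight at most $Ln$. For distinct keys
$y_1,\ldots,y_j$ and any fixed hash functions, a union bound over positions in
the sequence gives
\begin{equation}\label{spread}
{\sf P}\{y_1,\ldots,y_j\mbox{ are all inserted}\}\ \le\ w(y_1)\cdots w(y_j).
\end{equation}

Let $0<\delta<1$ be a constant, to be chosen later. Put
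\[
\eta=n^{-\delta},\qquad \kappa=\lceil 6/\delta\rceil,\qquad D=2dL,\qquad
\theta=(2L)^c/c!\,,
\]
where $c$ is an integer constant so large that $2^{d+2}D\theta\le\frac14$. By
(\ref{spread}), for a set $Y$ of weight at most $2d\eta$,
\begin{equation}\label{few}
{\sf P}\{\mbox{at least $\kappa$ keys of $Y$ are inserted}\}\ \le\
(2d\eta)^{\kappa}\ =\ O(n^{-6}).
\end{equation}

A key is {\it frequent} if $w(x)>\eta$, and {\it rare} otherwise. Let
$\Lambda(u)$ be the weight of the rare keys that have $u$ as a slot. The slot
$u$ is {\it heavy} if $\Lambda(u)>2L$ or if $u$ is a slot of a frequent key.
Otherwise it is {\it light}. A key is {\it light} if all its slots are light.
Let $H$ be the set of heavy slots, and $H_j=H\cap T_j$. Note that $H_j$
depends only on $h_j$.

The average $\ell$ of $\Lambda$ over $T_j$ is at most $L$, and Proposition
\ref{second} gives ${\sf E}\sum_{u\in T_j}(\Lambda(u)-\ell)^2\le\|w\|^2$.
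Therefore
\begin{equation}\label{heavy}
{\sf E}\sum_{u\in T_j,\ \Lambda(u)>2L}\Lambda(u)^2\ \le\ 4\|w\|^2 .
\end{equation}

For slots $u\ne v$, let $W(u,v)$ be the weight of the rare keys that have both
$u$ and $v$ as slots. Let $\pi(u,v)$ be the sum of $w(x)w(y)$ over the ordered
pairs of distinct such keys. Both quantities are $0$ for $u=v$. We write
$W(u,S)=\sum_{v\in S}W(u,v)$ and $\Pi=\sum_{u,v}\pi(u,v)$. Two distinct keys
collide under two given hash functions with probability at most $n^{-2}$. So we
have
\begin{equation}\label{parallel}
W(u,v)^2\le\eta\,W(u,v)+\pi(u,v)\qquad\mbox{and}\qquad{\sf E}\,\Pi\le d^2L^2 .
\end{equation}

We view keys as hyperedges on the set of slots. The {\it height} of an inserted
key is the length of its chain just after the insertion. A set of keys is a
{\it forest} if it can be ordered so that each key shares at most one slot with
the union of its predecessors.

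\begin{lem}\label{forest}
Let $K$ be a set of slots, let $F$ be a forest whose slots all lie in $K$, and
let $t\ge0$ be an integer. Suppose that at most $b$ keys outside $F$ have height
greater than $t$ and a slot in $K$. Then every chain in $K$ has length at most
$t+b+\log_d|K|$.
\end{lem}
{\bf Proof.} \ A forest has no cycle, since the last key of a cycle would share
two slots with its predecessors. So each key of $F$, when it is inserted, joins
$d$ different components of the keys of $F$ inserted before it.

Let $\beta\le b$ count the exceptional keys inserted so far. We claim that at
all times, for every $j\ge0$, a slot of $K$ with a chain of length at least
$t+\beta+j$ lies in a component with at least $d^j$ slots. This is trivial for
$j=0$, so keys of height at most $t$ preserve the claim. An exceptional key
preserves it because $\beta$ increases by one. If a key of $F$ gets height at
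least $t+\beta+j$, with $j\ge1$, then all its $d$ chains had length at least
$t+\beta+j-1$. It therefore joins $d$ components with at least $d^{j-1}$ slots
each. This proves the claim, and the lemma follows. \ \ \ $\Box$

\bigskip

An inserted key is {\it high} if its height exceeds $c$. Every slot of a high
key stores at least $c$ keys.

\begin{lem}\label{cost}
Fix the hash functions, a set $Y$ of keys, and a set $A$ of light slots. The
probability that all keys of $Y$ are high and every slot of $A$ stores at least
$c$ keys is at most $\theta^{|A|}\prod_{y\in Y}w(y)$.
\end{lem}
{\bf Proof.} \ Take the first $c$ keys of each chain in $A$. These sets are
disjoint from each other and from $Y$. Apply (\ref{spread}) and sum over the
possible sets. Each $u\in A$ contributes a factor at most
$\Lambda(u)^c/c!\le\theta$. \ \ \ $\Box$

\bigskip

A {\it cluster} is a connected component of the hypergraph whose vertices are
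the light slots and whose edges are the high light keys. We {\it explore} a
cluster as follows, using fixed orderings of the slots and the keys. Start a
list with the first slot of the cluster, and go through the list in order. At
the current slot $u$, examine one by one the high keys with slot $u$ that have
not yet been examined. When such a key is light, append those of its slots that
are not yet listed.

A light key that adds $d-1$ slots is a {\it tree key}. The tree keys form a
forest. Any other light key that we examine has a slot $v\ne u$ that is already
listed. We call the key {\it thin} if $W(u,v)\le2\eta$ for some such $v$, and
{\it thick} otherwise.

\begin{lem}\label{thin}
Fix the hash functions and a set $H'\subseteq H$ with $W(u,H')\le2d\eta$ for
every light slot $u$. Call an examined key {\rm special} if it is thin or has a
slot in $H'$. With probability $1-O(n^{-2})$, every cluster has $O(\log n)$
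slots and its exploration meets fewer than $\kappa$ special keys.
\end{lem}
{\bf Proof.} \ During an exploration, record the keys that are special or that
add a slot. The recorded keys determine the list. Let
$j\le j_0=\lceil2\log n\rceil$. We bound the probability that some record
begins with $j$ keys of which exactly $b$ are special.

There are at most $dn$ starting slots, and at most $2^j$ ways to mark the special
keys. The positions of the current slot at the $j$ steps form a nondecreasing
sequence in $\{1,\ldots,dj\}$, so there are at most $2^{(d+1)j}$ choices for
them. Given these data and the earlier keys, the candidates for a special key
have weight at most $2\eta\cdot dj+2d\eta\le4dj\eta$. The candidates for any
other recorded key have weight at most $2L$, and such a key adds a light slot
that stores at least $c$ keys. By Lemma \ref{cost} the probability is at most
\[
dn\,2^{(d+2)j}\,(2L\theta)^{j-b}\,(4dj\eta)^b\ \le\ dn\,4^{-j}\,\eta^{b/2}.
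\]
The sum over $j=j_0$ and all $b$ is $O(n^{-3})$. The sum over $b=\kappa$ and all
$j\le j_0$ is $O(n^{-2})$. Outside these events, every record has fewer than
$j_0$ keys and fewer than $\kappa$ special keys. \ \ \ $\Box$

\bigskip

The candidates for a thick key need not have small weight. We therefore count
thick keys over the whole table.

\begin{lem}\label{thick}
Let $Z_s$ be the number of thick keys in clusters with at least $s$ slots. Then
\ ${\sf E}\,Z_s\le d^2L^2\,2^{-s/d}$.
\end{lem}
{\bf Proof.} \ Fix the hash functions, and let $M$ be the restriction of the
matrix $W$ to the light slots. It is symmetric and nonnegative with row sums at
most $D$, so $\|M\|\le D$. Let $\sum^*$ denote summation over the ordered pairs
of light slots with $W(u,v)>2\eta$. For such pairs (\ref{parallel}) gives
$W(u,v)^2\le2\pi(u,v)$ and $\eta W(u,v)\le\pi(u,v)$. We claim that for all
$k\ge1$,
\begin{equation}\label{cycles}
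{\sum}^{*}\,W(u,v)\,M^k(u,v)\ \le\ 2D^{k-1}\,\Pi .
\end{equation}
The case $k=1$ is immediate. For $k\ge2$, let $M_u$ be the row of $M$ at $u$.
Then
\[
M^k(u,v)\le D^{k-2}\,\frac{\|M_u\|^2+\|M_v\|^2}{2},\qquad
\|M_u\|^2\le\eta D+\sum_{v'}\pi(u,v').
\]
The second inequality gives $\sum^*W(u,v)\|M_u\|^2\le D\Pi+D\Pi$, and
(\ref{cycles}) follows by symmetry.

A thick key $y$ has two slots $u,v$ with $W(u,v)>2\eta$ that are connected by
other high light keys. A shortest such path has distinct keys $y_1,\ldots,y_k$
and passes through $k+1$ distinct slots. The sum of
$w(y)w(y_1)\cdots w(y_k)$ over all these configurations is bounded by
(\ref{cycles}).

Now explore the cluster again, starting from a list of all the slots of
$y,y_1,\ldots,y_k$. Record only the keys that add a slot. Suppose there are $j$
of them, and put $i=k+1+j$. The cluster then has between $i$ and $di$ slots, each
storing at least $c$ keys. There are at most $2^{(d+1)i}$ sequences of current
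positions, and the candidates for each recorded key have weight at most $2L$. At
most $i$ pairs $(k,j)$ give the same $i$. By Lemma \ref{cost}, the conditional
expectation of $Z_s$ is at most
\[
2\Pi\sum_{i\ge s/d} i\,(2^{d+1}D\theta)^i\ \le\
2\Pi\sum_{i\ge s/d} i\,8^{-i}\ \le\ \Pi\,2^{-s/d}.
\]
It remains to average over the hash functions, using (\ref{parallel}).
\ \ \ $\Box$

\subsection{The upper bound with exponent $3/2$: Proof of Theorem \ref{up32}}

Take $\delta=\epsilon/5$ and $B=L^2n^{1/2-\epsilon}$. Then $\|w\|^2\le B$, so
there are at most $B/\eta^2$ frequent keys.

\begin{lem}\label{isolated}
With high probability no two frequent keys share a slot, and
$W(v,H)\le2d\eta$ for every slot $v$.
\end{lem}
{\bf Proof.} \ The first assertion fails with probability at most
$dB^2/(\eta^4n)=o(1)$.

Let $X_j$ be the set of rare keys $x$ with $h_j(x)\in H_j$. By (\ref{heavy}),
its expected weight is at most $4B+2LB/\eta^2$. So with high probability its
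weight is at most $B/\eta^3$. Fix such an $h_j$, and let $i\ne j$. Consider the
sum of $w(x)w(y)$ over the ordered pairs of distinct $x,y\in X_j$ with
$h_i(x)=h_i(y)$. Since $h_i$ is independent of $h_j$, this sum has expectation
at most $B^2/(\eta^6n)$. If $W(v,H_j)>2\eta$ for some $v\in T_i$, the sum is at
least
\[ W(v,H_j)^2-\eta\,W(v,H_j)\ >\ 2\eta^2 . \]
By Markov's inequality this has probability at most $B^2/(2\eta^8n)=o(1)$. Now
take all pairs $i\ne j$. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{up32}.} \ By Lemma \ref{isolated} we may
apply Lemma \ref{thin} with $H'=H$. By Lemma \ref{thick}, with high probability
there are at most $\frac12\log_d\log n$ thick keys, and none of them lies in a
cluster with more than $\sqrt{\log n}$ slots.

Apply Lemma \ref{forest} to a cluster and its tree keys, with $t=c$. Every other
high key with a slot in the cluster is special or thick. If the cluster has no
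thick key, its chains have length at most $c+\kappa+\log_d O(\log n)$. If it has
one, they have length at most
$c+\kappa+\frac12\log_d\log n+\log_d\sqrt{\log n}$. Hence all chains in light
slots have length at most some $\ell^*=\log_d\log n+O(1)$.

A key of height greater than $\ell^*+1$ has only heavy slots. The rare keys that
have only heavy slots, one of which is a given slot $v$, have weight at most
$W(v,H)\le2d\eta$. By (\ref{few}), with high probability fewer than $\kappa$ of
them are inserted, for every $v$. At most one frequent key has the slot $v$.
Therefore $\ML\le\ell^*+1+\kappa$. \ \ \ $\Box$

\subsection{The upper bound with exponent $4/3$: Proof of Theorem \ref{up43}}

It is enough to treat $d=2$. Indeed, for larger $d$ the keys stored in
$T_1\cup T_2$ still satisfy (\ref{spread}), and each of them goes to a shortest
one of its two chains there. Any other chain is longer than the longest chain of
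$T_1$ by at most one.

Take $\delta=\epsilon/2$ and $\rho=Ln^{-1/3-\epsilon}$. Then
$w(x)\le\rho\le\eta$, so all keys are rare, and $\|w\|^2\le Ln\rho$. Lemma
\ref{isolated} is no longer available, and we replace it by a spectral
estimate. For a set $S$ of slots, let $W_S$ be the submatrix of $W$ formed by
the rows in $S$.

\begin{lem}\label{spectral}
With high probability \ $\|W_H\|\le\eta$.
\end{lem}
{\bf Proof.} \ Since $\|W_H\|=\max\{\|W_{H_1}\|,\|W_{H_2}\|\}$, it suffices to
treat $H_1$. Put $\lambda=\log n$. By (\ref{heavy}), with high probability
\[ \sum_{u\in H_1}\Lambda(u)^2\ \le\ \lambda n\rho . \]
Fix such an $h_1$. The expectation over $h_2$ of
$\sum_{u\in H_1}\sum_v\pi(u,v)$ is at most
$\frac1n\sum_{u\in H_1}\Lambda(u)^2\le\lambda\rho$.

Next, let $a(x)=w(x)\sqrt{\Lambda(h_1(x))}$ if $h_1(x)\in H_1$, and $a(x)=0$
otherwise. Since $\Lambda>1$ on $H_1$, we have $\sum a(x)\le\lambda n\rho$ and
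$\sum a(x)^2\le\lambda n\rho^2$. Apply Proposition \ref{second} to $a$ and
$h_2$. By Markov's inequality, with high probability
\begin{equation}\label{two}
\sum_{u\in H_1}\sum_v\pi(u,v)\le\lambda^2\rho,\qquad
\sum_{v\in T_2}\Big(\sum_{u\in H_1}\sqrt{\Lambda(u)}\,W(u,v)\Big)^2
\le2\lambda^3n\rho^2 .
\end{equation}

Let $G(u,u')=\sum_vW(u,v)W(u',v)$ for $u,u'\in H_1$. We have
$W(u,v)^2\le\rho W(u,v)+\pi(u,v)$, so the first inequality in (\ref{two}) gives
\[ G(u,u)\ \le\ \rho\Lambda(u)+\lambda^2\rho\ \le\ 2\lambda^2\rho\,\Lambda(u). \]
By the Cauchy--Schwarz inequality,
$G(u,u')\le2\lambda^2\rho\sqrt{\Lambda(u)\Lambda(u')}$. The second inequality in
(\ref{two}) now yields
\[
\|W_{H_1}\|^4\ \le\ \sum_{u,u'}G(u,u')^2\ \le\
2\lambda^2\rho\sum_{u,u'}G(u,u')\sqrt{\Lambda(u)\Lambda(u')}\ \le\
4\lambda^5\,n\rho^3 .
\]
The right side is $O(n^{-3\epsilon}\log^5n)$, which is less than
$\eta^4=n^{-2\epsilon}$. \ \ \ $\Box$

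\begin{lem}\label{paths}
Fix hash functions with $\|W_H\|\le\eta$. With high probability, every simple
path of high keys contains fewer than $\kappa$ heavy slots.
\end{lem}
{\bf Proof.} \ By Lemma \ref{cost}, distinct slots $u_0,\ldots,u_k$ form such a
path with probability at most $\theta^{l}\prod_iW(u_{i-1},u_i)$, where $l$ is
the number of light slots among them. Let $\Phi$ be the diagonal matrix with
entry $\theta$ at light slots and $\eta^{-1/2}$ at heavy slots. The restriction
of $W$ to the light slots has norm at most $D$, so $\|W\|\le D+2\eta$. Hence
\[ \|W\Phi\|\ \le\ \theta(D+2\eta)+\eta^{-1/2}\|W_H\|\ \le\ \tfrac12 . \]
Write ${\bf 1}$ for the all-ones vector. The expected number of paths with at
least $\kappa$ heavy slots is at most
\[
\eta^{\kappa/2}\sum_{k\ge1}{\bf 1}^{\top}\Phi\,(W\Phi)^k\,{\bf 1}\ \le\
2n\,\eta^{(\kappa-1)/2}\ =\ o(1). \qquad\Box
\]

\medskip

\noindent {\bf Proof of Theorem \ref{up43}.} \ Define a multigraph $\Gamma$ whose
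nodes are the clusters and the individual heavy slots. Its edges are the high
keys that have a heavy slot. With high probability the following three
statements hold.

\smallskip

(a) Every simple path in $\Gamma$ has fewer than $2\kappa$ nodes. Indeed, no two
clusters are adjacent, and the path can be routed through its clusters to give a
simple path of high keys. So Lemmas \ref{spectral} and \ref{paths} apply.

(b) Any two nodes are joined by fewer than $\kappa$ edges. Indeed, Lemma
\ref{spectral} gives $W(u,z)\le\eta$ for every heavy slot $z$ and every $u$. For
two heavy slots we use (\ref{few}). For a cluster and a heavy slot $z$ we use
Lemma \ref{thin} with $H'=\{z\}$, and a union bound over $z$.

(c) Every cluster has $O(\log n)$ slots, fewer than $\kappa$ thin keys, and at
most $\log\log n$ thick keys. This follows from Lemma \ref{thin} with
$H'=\emptyset$ and from Lemma \ref{thick}.

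\smallskip

Take a depth-first search forest of $\Gamma$, so that every edge joins a node to
one of its ancestors. By (a) the forest has fewer than $2\kappa$ levels. By (b),
each node has fewer than $2\kappa^2$ edges to its ancestors.

Consider a node $K$, and suppose that all chains in its proper descendants are
shorter than some integer $t\ge c$. A key with a slot in such a descendant has
height at most $t$. So a key of height greater than $t$ with a slot in $K$ is
either a high light key of $K$ or an edge to an ancestor. Apply Lemma
\ref{forest} to the tree keys of $K$, of which there are none if $K$ is a heavy
slot. By (c), all chains in $K$ have length at most
\[
t+2\kappa^2+\kappa+\log\log n+\log O(\log n)\ =\ t+O(\log\log n).
\]
We start with $t=c$ at the leaves and move up through fewer than $2\kappa$
levels. This gives $\ML=O(\log\log n)$. \ \ \ $\Box$

\subsection{An unbalanced grid: Proof of Theorem \ref{low43}}

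In both lower bounds we let the keys arrive at the points of a Poisson process
of rate $n/2$. With high probability at most $n$ keys arrive by time $1$. Since
chains only grow, it suffices to find a long chain at time $1$.

The first arrival times of the elements of $U$ are independent and exponential,
with rate $\mu=n/(2|U|)\le\frac12$. We cut $[0,1]$ into $J$ equal {\it phases},
and call a key {\it new} in the phase of its first arrival. For any key and any
phase,
\begin{equation}\label{new}
{\sf P}\{\mbox{the key is new in the phase}\}\ \ge\ \frac{\mu\exp(-\mu)}{J}\ \ge\
\frac{n}{4J|U|}.
\end{equation}
The same bound holds given that the key has not arrived earlier.

\medskip

Write $n=r^3$. Let $\F$ be the field with $r$ elements, and let $\K=\F(\xi)$ be
its extension of degree $3$. Let $\tau:\K\to\F$ give the coefficient of $\xi^2$
in the basis $1,\xi,\xi^2$. Choose $A\subseteq\xi+\F$ of size
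$\Delta=\lceil n^{1/3-\epsilon}\rceil$, and put $U=A\times\K$. We call the sets
$\{a\}\times\K$ {\it layers}. Both subtables are copies of $\K$.

For $g$ uniform in $\K$, define
\[ h_2(a,b)\ =\ (b-g)/a . \]
To define $h_1$, choose $e\in\K\setminus\{0\}$ and $z\in\K$ uniformly and
independently, and consider the plane
\[ V=\{b\in\K:\ \tau((b-z)/e)=0\}. \]
For $a\in A$ we have $\tau(a)=0$, so $V$ is partitioned into $r$ cosets of the
line $ea\F$. We partition the layer of $a$ into {\it blocks}: the $r$ sets
$\{a\}\times C$, where $C$ is one of these cosets, and the remaining single keys.
The function $h_1$ sends the blocks of a layer to slots by a uniformly random
injection, chosen independently for each layer.

\begin{lem}\label{univ}
The functions $h_1$ and $h_2$ are universal. Each can be made pairwise
independent by changing it on an event of probability at most $1/n$ and
relabeling the slots.
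\end{lem}
{\bf Proof.} \ Keys of one layer never collide under $h_2$. For $a\ne a'$, the
keys $(a,b)$ and $(a',b')$ collide iff $g(a-a')=ab'-a'b$, which has probability
$1/n$.

Under $h_1$, keys of different layers collide with probability $1/n$. Distinct
keys $(a,b)$ and $(a,b')$ collide iff $b-b'\in ea\F$ and $b\in V$. This has
probability $\frac{r-1}{r^3-1}\cdot\frac1r<\frac1n$.

So for each function the probability of a collision is $1/n$ across layers, and
is a constant $p_0<1/n$ within layers. With probability
$(1/n-p_0)/(1-p_0)\le1/n$, use instead a function that sends each whole layer to
an independent uniform slot. Then every pair collides with probability exactly
$1/n$. A uniformly random relabeling of the slots now gives pairwise
independence. \ \ \ $\Box$

\bigskip

The next lemma is the key point: although $h_1$ is chosen without knowledge of
$g$, it forms a complete grid with $h_2$ for every value of $g$.

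\begin{lem}\label{grid}
With high probability there are $\Delta$ slots of $T_1$ (the {\rm rows}) and $r$
slots of $T_2$ (the {\rm columns}) such that each pair of a row and a column is
the pair of slots of some key.
\end{lem}
{\bf Proof.} \ The columns are the elements of
\[ Y=\{e(y_0+y_1\xi):\ y_0\in\F\},\qquad\mbox{where } y_1=\tau((z-g)/e). \]
For $a=\xi+t\in A$ and $y\in Y$, the key $(a,g+ay)$ has $h_2$-value $y$. Moreover
\[ \tau(ay/e)=\tau\big((\xi+t)(y_0+y_1\xi)\big)=y_1, \]
so $g+ay\in V$. For fixed $a$, the set $g+aY$ is thus a coset of $ea\F$ inside
$V$. These $r$ keys form one block, and we take its slot as a row. The $\Delta$
rows are distinct with probability at least $1-\Delta^2/n$. \ \ \ $\Box$

\bigskip

Kenthapadi and Panigrahy \cite[Lemma 2.3]{KP} observed that unbalanced complete
bipartite graphs are bad for two choices. The following argument allows any
tie-breaking rule and ignores repeated keys.

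\bigskip

\noindent {\bf Proof of Theorem \ref{low43}.} \ Let
$J=\lceil\frac\epsilon4\log n/\log\log n\rceil$. Fix a grid as in Lemma
\ref{grid}, with one key for each row and column. By (\ref{new}), a key is new in
a given phase with probability at least $1/(4J\Delta)$.

Fix a phase and a set $S$ of $\lceil\Delta/(2J)\rceil$ rows. Call a column
{\it good} if at least $J+1$ of the grid keys joining it to $S$ are new in this
phase. Split $S$ into $J+1$ parts, each with at least $\Delta/(8J^2)$ rows. Each
part supplies such a key with probability at least
$1-\exp(-1/(32J^3))\ge(4J)^{-3}$. Hence the columns are good independently, each
with probability at least
\[ (4J)^{-3(J+1)}\ \ge\ n^{-3\epsilon/4-o(1)} . \]
There are $r\ge\Delta n^{\epsilon}/2$ columns, so the probability that none is
good is at most $\exp(-\Delta n^{\epsilon/5})$. There are at most $J2^{\Delta}$
choices of a phase and a set $S$. So with high probability each choice has a good
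column.

We show by induction that after phase $j\le J$, at most $j\Delta/(2J)$ rows have
a chain shorter than $j$. This is trivial for $j=0$. For the step from $j<J$ to
$j+1$, it suffices to show that fewer than $\Delta/(2J)$ rows have length exactly
$j$ throughout phase $j+1$. Otherwise choose $S$ among those rows, and take a
good column. Its $J+1$ new keys must all be stored in the column. But when the
last of them arrives, the column has length at least $J>j$, which contradicts the
insertion rule.

After phase $J$, therefore, at least half of the rows have length at least $J$.
\ \ \ $\Box$

\subsection{Doubling the maximum load: Proof of Theorem \ref{low32}}

The plan is to raise some heavy slots to height about $\log\log n$. These slots
then lift a small part of the table, in which the two-choice process gains
another $\log\log n$.

Fix an integer $N\ge3$ with $\frac{3N-1}{2N+1}\ge\frac32-\epsilon$. Let $s$ be a
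power of $2$, and put
\[ r=s^N,\qquad \Delta=r/s,\qquad n=r^2s . \]
Let $\F$ be the field with $r$ elements. This time $\K=\F(\xi)$ has degree $2$,
and $\tau$ gives the coefficient of $\xi$ in the basis $1,\xi$. Choose
$A_1\subseteq\xi+\F$ and $A_2\subseteq\F\setminus\{0\}$, both of size $\Delta$.
The key space is the disjoint union of $U_1=A_1\times\K$, $U_2=A_2\times\K$, and
a further set $U_0$ of $r^2\Delta$ keys. Thus
$|U|=3s^{3N-1}\ge n^{3/2-\epsilon}$.

Each subtable is a copy of $\K\times\{1,\ldots,s\}$. The $s$ slots with a given
first coordinate form a {\it group}. The second coordinates of $h_1$ and $h_2$
are fully random. Their first coordinates $f_1$ and $f_2$ are fully random on
$U_0$, and are defined on the other keys as follows.

Choose $g,z\in\K$ and $e\in\K\setminus\{0\}$ uniformly and independently. Put
\[ \sigma(b)=e\,\tau((z-b)/e),\qquad V=\{b:\sigma(b)=0\}=z+e\F . \]
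The map $\sigma$ takes values in $e\F$, and is constant on the cosets of $e\F$.
\begin{itemize}
\item On $U_1\cup U_2$, let $f_2(a,b)=(b-g)/a$.
\item On $U_1$, partition each layer into the block $\{a\}\times V$ and single
keys. Let $f_1$ map these parts into $\K$ by a uniformly random injection,
independently for each layer. The groups that receive the blocks $\{a\}\times V$
are called {\it crowded}.
\item On $U_2$, let $f_1(a,b)=b-a\sigma(b)$ if $b\notin V$. If $b\in V$, let
$f_1(a,b)$ be an independent uniform element of $V$.
\end{itemize}

\begin{lem}
The functions $h_1$ and $h_2$ are universal.
\end{lem}
{\bf Proof.} \ We must show that two distinct keys collide under each $f_j$ with
probability at most $r^{-2}$. This is clear if one of them is in $U_0$, and for
$f_2$ it follows as in Lemma \ref{univ}. Under $f_1$, a key of $U_1$ collides
with a key outside its layer with probability $r^{-2}$. Two given distinct points
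both lie on $V$ with probability $\frac1{r(r+1)}$, which settles the pairs within
a layer of $U_1$.

Now let $(a,b)\ne(a',b')$ be in $U_2$. Since $f_1(a,b)\in b+e\F$, a collision
forces $\sigma(b)=\sigma(b')$. If this common value is nonzero, a collision also
forces $b-b'=(a-a')\sigma(b)$, and hence $a\ne a'$ and $b\ne b'$. So for $b=b'$ a
collision requires $b\in V$, and has probability $\frac1r\cdot\frac1r$. For
$b\ne b'$, note that $\sigma(b)$ takes each nonzero value with probability
$\frac{1-1/r}{r^2-1}=\frac1{r(r+1)}$. The probability of a collision is then at
most
\[ \frac1{r(r+1)}+\frac1{r(r+1)}\cdot\frac1r\ =\ \frac1{r^2}. \qquad\Box \]

\medskip

Let $G_1$ be the group of $T_1$ with first coordinate $g$, and $G_2$ the group of
$T_2$ with first coordinate $\sigma(g)$. For $i=1,2$ put
\[ Y_i=\{(a,\ g+a\sigma(g)):\ a\in A_i\}. \]

\begin{lem}\label{links}
Suppose that $g\notin V$. Every key of $Y_1$ has one slot in a crowded group and
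the other in $G_2$. Every key of $Y_2$ has one slot in $G_1$ and the other in
$G_2$.
\end{lem}
{\bf Proof.} \ Let $b=g+a\sigma(g)$. Then $f_2(a,b)=\sigma(g)$. Since $\tau$ is
$\F$-linear, we have $\sigma(b)=(1-\tau(a))\,\sigma(g)$. For $a\in A_1$ this is
$0$, so $b\in V$. For $a\in A_2$ it is $\sigma(g)\ne0$, so
$f_1(a,b)=b-a\sigma(g)=g$. \ \ \ $\Box$

\bigskip

We now fix $f_1$ and $f_2$ on $U_1\cup U_2$, and assume $g\notin V$, which has
probability $1-1/r$. The remaining hash coordinates of a key, and its coin for
ties, are revealed at its first arrival. They are uniform and independent of the
past. Put
\[
k=\lfloor\log\log n-4\log\log\log n\rfloor,\qquad J=2k+3,\qquad
\alpha=\frac1{50J}.
\]
We call an event {\it overwhelming} if it fails with probability
$\exp(-n^{\Omega(1)})$.

We have $\mu=s/(6\Delta)=o(1)$. So it is overwhelming that at most half of the
keys arrive by time $1$ in each of the sets $U_0$, $Y_1$, $Y_2$ and
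$\{a\}\times V$ $(a\in A_1)$. By (\ref{new}), a key that has not arrived before a
phase is new in it with probability at least $s/(12J\Delta)$. By the Chernoff
bound, the following is then overwhelming in each phase: both $Y_1$ and $Y_2$
contain at least $\alpha s$ new keys, and every group contains a slot of at least
$\alpha s$ new keys of $U_0$, counted over the whole group.

A new key {\it pushes} one of its slots $u$ {\it at level $j$} if its coin favors
$u$ and its other chain had length at least $j$ at the start of the phase. Such a
key is stored in $u$ unless the chain of $u$ is already longer than $j$. So one
push raises a length of at least $j$ to at least $j+1$, and $j$ pushes raise any
length to at least $j$.

\begin{lem}\label{push}
Consider a group $G$, a phase, and a set $S\subseteq G$ of at least $\beta s$
slots that is fixed at the start of the phase. Suppose that at least $\alpha s$
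new keys have independent uniform slots in $G$. Suppose also that, independently
of these slots and of each other, each of these keys has probability at least
$\beta'$ that its other chain had length at least $j$ at the start of the phase.
If $i\ge1$ and
\[ \gamma\ =\ \beta\,\Big(\frac{\alpha\beta'}{32\,i}\Big)^{i}\ =\ n^{-o(1)}, \]
then it is overwhelming that at least $\gamma s$ slots of $S$ are pushed at least
$i$ times at level $j$.
\end{lem}
{\bf Proof.} \ By the Chernoff bound, it is overwhelming that at least
$\alpha\beta's/4$ keys push their slot in $G$. Keep only a Poisson number of them,
with mean $\alpha\beta's/8$; it is overwhelming that so many are available. The
slots then receive independent Poisson numbers of pushes. Each receives at least
$i$ with probability at least $\frac12(\alpha\beta'/(8i))^i$. The expected number
of such slots in $S$ is at least $2\gamma s$, and the Chernoff bound applies
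again. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{low32}.} \ We divide the $J$ phases into five
stages. Every fraction that appears below is at least
$\exp(-O(2^kk^2\log k))$, which is $n^{-o(1)}$ by the choice of $k$. So each step
is overwhelming, and we may take a union bound over phases, groups and slots.

\smallskip

{\bf (1)} ($k$ phases.) Put $\beta_0=1$ and $\beta_{j+1}=\alpha\beta_j^2/32$, so
that $\beta_j\ge(\alpha\beta_0/32)^{2^j}$. After $j$ phases, at least a fraction
$\beta_j$ of every group of both subtables has length at least $j$. This follows
by induction from Lemma \ref{push}, applied to the keys of $U_0$ with $i=1$ and
$\beta=\beta'=\beta_j$.

\smallskip

{\bf (2)} (One phase.) Consider a slot $u$ in the crowded group of a block
$\{a\}\times V$. At least $r/2$ keys of the block have not yet arrived.
Independently, each of them is new and pushes $u$ at level $k$ with probability at
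least $\frac{s}{12J\Delta}\cdot\frac1s\cdot\frac{\beta_k}2$. The expected number
of pushes is at least $s\beta_k/(48J)=n^{\Omega(1)}$. Hence {\it every} slot of
every crowded group reaches length at least $k$.

\smallskip

{\bf (3)} (One phase.) By Lemma \ref{links} and stage (2), Lemma \ref{push}
applies to $G_2$ and the keys of $Y_1$, with $\beta=\beta'=1$ and $i=j=k$. So a
fraction $\gamma_1=(\alpha/(32k))^k$ of $G_2$ reaches length at least $k$.

\smallskip

{\bf (4)} (One phase.) Apply Lemma \ref{push} to $G_1$ and the keys of $Y_2$, with
$\beta=1$, $\beta'=\gamma_1$ and $i=j=k$. A fraction
$\gamma_2=(\alpha\gamma_1/(32k))^k$ of $G_1$ reaches length at least $k$. Here
$\gamma_2\le\gamma_1$ and $\gamma_2=\exp(-O(k^2\log k))$.

\smallskip

{\bf (5)} ($k$ phases.) Repeat the induction of stage (1) for the two groups $G_1$
and $G_2$, using the keys of $Y_2$. This time we start at level $k$, with
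$\beta_0=\gamma_2$. At the end, a fraction at least
$(\alpha\gamma_2/32)^{2^k}>0$ of both groups has length at least $2k$.

\smallskip

\noindent Thus $\ML\ge2k$ with high probability. \ \ \ $\Box$

\bigskip

\noindent {\bf Remark.} \ An informal count shows where the two exponents come
from. For uniform keys put $\rho=n/|U|$. By (\ref{heavy}), the heavy slots of
$h_1$ can attract about $n\rho$ inserted keys, and about $n\rho^2$ pairs of these
collide under $h_2$. There are no such pairs when $|U|\gg n^{3/2}$. A grid in
which heavy slots raise each other repeatedly needs at least about $1/\rho$ such
pairs, and so many are not available when $|U|\gg n^{4/3}$.

Three questions remain open. We do not know the thresholds for $d\ge3$, where we
have only the upper bounds. We do not know whether Theorem \ref{up43} holds with
R\'enyi entropy in place of min-entropy. Finally, our lower bounds apply to block
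sources, since independent keys are a special case, but our upper bounds do not
cover general block sources.

\end{document}
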